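\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\defi}{\operatorname{def}}
\newcommand{\OPT}{\operatorname{OPT}}

\begin{document}
\title{Short Proofs of the Deficiency Bounds for Multiproblem Solving}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider schedules of contract algorithms that run on $m$ identical processors and must answer all of $n$ problem instances when they are interrupted. Angelopoulos and L\'opez-Ortiz introduced the {\em deficiency} as a measure of such schedules. They gave an exponential schedule of constant deficiency for all $n$ and $m$, and showed that on a single processor its deficiency, $(n+1)^{(n+1)/n}/n$, is the best possible among round-robin schedules. Their lower bound rests on a theorem of Gal and Schuierer from search theory.

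We give short, self-contained proofs of both results. The lower bound follows from a one-line induction and a look at the ratios of consecutive finish times. This argument ignores the order in which the problems are served, so it shows that on a single processor the exponential schedule is optimal among {\em all} schedules. The upper bound follows by comparing the makespan with the longest job and with the average load. It also yields a schedule of deficiency below $2.6$, except when $n=m=1$.
\bigskip

\noindent
{\bf Keywords}: Contract algorithms; interruptible algorithms; deficiency; exponential schedules; lower bounds.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

A real-time system may be asked for its answer at a moment that it cannot predict. A {\em contract algorithm} is not directly suited to this task, since it receives a time budget in advance and need not produce anything useful before the budget is spent. The usual remedy, due to Russell and Zilberstein~\cite{RZ}, is to run the algorithm repeatedly with different budgets and, upon an interruption, to return the output of the longest completed run.

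Suppose now that $n$ problems share $m$ identical processors, and that an interruption calls for an answer to every problem. For this setting Angelopoulos and L\'opez-Ortiz~\cite{AL09,AL} defined the {\em deficiency} of a schedule. Informally, it is the largest factor by which a scheduler who knew the interruption time could have lengthened all $n$ reported runs at once. Write
\[
\varphi(s)=\frac{(s+1)^{(s+1)/s}}{s},\qquad y=m\lceil n/m\rceil,\qquad \beta=(y+1)^{1/y}.
\]
The two principal results of~\cite{AL} can be stated as follows.\footnote{We use the numbering of the arXiv version. The constants in (A) are as in its Proposition~2; its introduction interchanges the two cases.}
\begin{itemize}
\item[(A)] The exponential schedule with base $\beta$ has deficiency at most
$\min\{2-\frac1m,\frac{\beta^m}{\beta^m-1}\}\,\varphi(y)$. Moreover, its deficiency is at most $4$ if $n\le m$, and at most $3.74$ if $n>m$ \cite[Eq.~(9) and Proposition~2]{AL}.
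\item[(B)] For $m=1$, every round-robin schedule has deficiency at least $\varphi(n)$, which matches (A) \cite[Theorem~3]{AL}.
\end{itemize}
The purpose of this paper is to prove these results by simpler means.

\paragraph*{Related work}
Most work on contract scheduling concerns the {\em acceleration ratio}, which applies when only one problem is queried. Zilberstein {\em et al.}~\cite{ZCC} treated a single processor. For general $n$ and $m$, Bernstein {\em et al.}~\cite{BFZ} found the best cyclic schedule, and L\'opez-Ortiz {\em et al.}~\cite{LAH} proved it optimal among all schedules. Guo {\em et al.}~\cite{Guo} recently studied average-case versions of this measure.

The proof of (A) in~\cite{AL} computes the makespan of the greedy algorithm on a geometric sequence of jobs, and then invokes Graham's approximation guarantee~\cite{Graham}. The proof of (B) expresses the deficiency through a sequence of functionals and applies a theorem of Gal~\cite{Gal} and Schuierer~\cite{Schuierer}, which reduces the question to geometric sequences. For unrestricted schedules on one processor, \cite{AL} obtains the lower bound $(n+1)/n$, the tight bound $4$ for $n=1$, and the bound $2.115$ for $n=2$. The last of these needs two normalization lemmas and the Gal--Schuierer theorem. The abstract of the earlier conference version~\cite{AL09} announces optimality on a single processor without a restriction on the schedules. The later version~\cite{AL}, with which we compare our proofs, establishes only the bounds just listed and discusses the general case as unresolved.

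Our lower bound borrows a familiar device, which is to study the ratios of consecutive partial sums. It is used for the lower bound of $4$ in online bidding (see~\cite{CK}), that is, for $n=m=1$. Ratios of consecutive terms are also a standard tool for delay difference inequalities, as in the work of Erbe and Zhang~\cite{EZ} and Ladas {\em et al.}~\cite{LPS}. We explain this connection at the end of Section~\ref{sec:lower}.

\paragraph*{Contribution}
Our main observation is the following. If each finish time on a processor is at most $b$ times the preceding one, then any $n$ completed runs fill at most a fraction $1-b^{-n}$ of the elapsed time, no matter which problems they serve. In Section~\ref{sec:lower} we deduce in a few lines that {\em every} single-processor schedule has deficiency at least $\varphi(n)$. No theorem on functionals is needed, and the schedule is never modified. This one argument gives (B) together with the three other lower bounds on the deficiency in~\cite{AL}. For $n=2$ it raises $2.115$ to the optimal value $\varphi(2)\approx2.598$.

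In Section~\ref{sec:exponential} we prove (A) directly, without the greedy algorithm, and with $2.804$ in place of $3.74$; this value was observed numerically in~\cite{AL}. The factor $2-1/m$ comes from Graham's averaging idea, which in our setting takes one displayed inequality. If one is free to choose the base, even this idea can be dropped. For $m\ge2$, the fact that the makespan is at least the longest job already gives deficiency at most $\varphi(m)<2.6$, for every $n$.

None of our proofs relies on an external result.

\section{Problem formulation and preliminaries}
\label{sec:defs}

A {\em contract} is a non-preemptive run of positive length, devoted to one of the problems $0,\ldots,n-1$. A {\em schedule} $X$ gives each of the $m$ processors a sequence of contracts, which it executes one after another from time $0$ on. Idle time is permitted. As in~\cite{AL}, we assume that every problem eventually has a completed contract, and interruptions occur only from that time on.

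For an interruption time $t$, let $S_X^t$ be the multiset that contains, for each problem, the length of its longest contract completed by time $t$. For a multiset $S$ of lengths, $S(i)$ denotes its $i$-th smallest element. We write $\OPT(S)$ for its optimal {\em makespan}, that is, the minimum over all assignments of $S$ to the $m$ processors of the largest total length on a processor.

\begin{definition}[\cite{AL}]
An {\em offline solution} for $X$ and $t$ is a multiset $Y$ of $n$ lengths such that $\OPT(Y)\le t$ and $Y(i)\ge S_X^t(i)$ for all $i$. The {\em deficiency} of $X$ is given by
\[
\defi(X,t)=\sup_Y\,\min_i\frac{Y(i)}{S_X^t(i)},\qquad \defi(X)=\sup_t\,\defi(X,t),
\]
where $Y$ ranges over the offline solutions.
\end{definition}

We work with the following equivalent form. It appears in~\cite{AL}, and we include its proof.

\begin{lemma}
\label{lemma:makespan}
$\defi(X,t)=t/\OPT(S_X^t)$.
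\end{lemma}
\begin{proof}
Let $S=S_X^t$. If an offline solution has $Y(i)\ge d\cdot S(i)$ for all $i$, then $d\cdot\OPT(S)\le\OPT(Y)\le t$. Conversely, $d=t/\OPT(S)$ is at least $1$, because $X$ itself completes $S$ by time $t$. Hence $Y=d\cdot S$ is an offline solution.
\end{proof}

The upper and the lower bound lead to the same minimization.

\begin{lemma}
\label{lemma:phi}
For $s\ge1$ we have $\min_{b>1}\frac{b}{1-b^{-s}}=\varphi(s)$, and the minimum is attained at $b=(s+1)^{1/s}$. In particular, $\varphi$ is decreasing.
\end{lemma}
\begin{proof}
With $z=1/b$, the reciprocal of the fraction is $z-z^{s+1}$. On $(0,1)$ this is largest when $(s+1)z^s=1$, where it equals $1/\varphi(s)$. For each fixed $b>1$ the fraction decreases with $s$, hence so does its minimum.
\end{proof}

\section{An upper bound for general $m$}
\label{sec:exponential}

In this section we bound the deficiency of the following schedules.

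\begin{definition}[\cite{BFZ}]
For $b>1$, the {\em exponential schedule} $X_b$ consists of contracts $0,1,2,\ldots$, where contract $i$ has length $b^i$, serves problem $i\bmod n$, and runs on processor $i\bmod m$. Each processor executes its contracts in order of index, without idle time.
\end{definition}

\begin{theorem}
\label{thm:upper}
For all $n,m\ge1$ and $b>1$, with $y=m\lceil n/m\rceil$,
\[
\defi(X_b)\le\min\left\{\frac{b}{1-b^{-m}},\ \Bigl(2-\frac1m\Bigr)\frac{b}{1-b^{-y}}\right\}.
\]
\end{theorem}
\begin{proof}
Contract $k$ finishes at time $G_k=\sum_{0\le j\le k/m}b^{k-jm}$, which increases with $k$. Consider an interruption $t\in[G_k,G_{k+1})$. Then $t<b^{k+1}/(1-b^{-m})$, and the reported lengths are $b^k,b^{k-1},\ldots,b^{k-n+1}$. By Lemma~\ref{lemma:makespan},
\begin{equation}
\label{eq:upper}
\defi(X_b)\le\frac{b}{(1-b^{-m})\,w},\qquad\text{where } w=\OPT(\{1,b^{-1},\ldots,b^{-(n-1)}\}).
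\end{equation}
The makespan is at least the longest job, so $w\ge1$, which gives the first bound. It is also at least the average load, so $mw\ge\sum_{i=0}^{n-1}b^{-i}$. Add $(m-1)w\ge m-1$ to this inequality and use $y-m\le n-1$ to get
\[
(2m-1)\,w\ \ge\ m+\sum_{i=1}^{y-m}b^{-i}\ \ge\ m\sum_{j=0}^{y/m-1}b^{-jm}\ =\ m\,\frac{1-b^{-y}}{1-b^{-m}}.
\]
In the middle step, each block of $m$ consecutive terms is bounded below by $m$ times its last term. Substituting in~\eqref{eq:upper} gives the second bound.
\end{proof}

Since $b<b/(1-b^{-y})$, Theorem~\ref{thm:upper} implies that for every base $b>1$,
\begin{equation}
\label{eq:original}
\defi(X_b)\le\min\left\{2-\frac1m,\ \frac{b^m}{b^m-1}\right\}\cdot\frac{b}{1-b^{-y}},
\end{equation}
which is the general bound of~\cite[Eq.~(8)]{AL}. It remains to substitute values for $b$. The first choice gives (A).

\begin{corollary}
\label{cor:beta}
For $\beta=(y+1)^{1/y}$ we have $\defi(X_\beta)\le\min\{2-\frac1m,\frac{\beta^m}{\beta^m-1}\}\,\varphi(y)$. Moreover, $\defi(X_\beta)\le4$ if $n\le m$, and $\defi(X_\beta)\le\frac38\cdot5^{5/4}<2.804$ if $n>m$.
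\end{corollary}
\begin{proof}
The first claim follows from~\eqref{eq:original} and Lemma~\ref{lemma:phi}. If $n\le m$, then $y=m$, and the first bound of Theorem~\ref{thm:upper} equals $\varphi(m)\le\varphi(1)=4$. If $n>m$, then $y\ge2m$, and the second bound is at most $(2-1/m)\varphi(2m)$. This equals $\frac38\cdot5^{5/4}=2.803\ldots$ for $m=2$. It equals $2.59\ldots$, $2.68\ldots$ and $2.59\ldots$ for $m=1,3,4$, and it is less than $2\varphi(10)=2.79\ldots$ for $m\ge5$.
\end{proof}

A second choice gives a better constant, and uses only~\eqref{eq:upper} and $w\ge1$ when $m\ge2$.

\begin{corollary}
\label{cor:simple}
There is an exponential schedule of deficiency at most $\varphi(m)$ if $m\ge2$, and at most $\varphi(n)$ if $m=1$. Unless $n=m=1$, this is at most $\varphi(2)=3\sqrt3/2<2.6$.
\end{corollary}
\begin{proof}
For $m\ge2$, take $b=(m+1)^{1/m}$ in the first bound of Theorem~\ref{thm:upper}. For $m=1$, take $b=(n+1)^{1/n}$ in the second. Then apply Lemma~\ref{lemma:phi}.
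\end{proof}

\section{A tight lower bound for a single processor}
\label{sec:lower}

In this section $m=1$ and $X$ is an arbitrary schedule. We number its contracts in order of execution and denote their finish times by $G_0<G_1<\cdots$. Thus contract $i\ge1$ has length at most $G_i-G_{i-1}$. We first show that if the finish times grow slowly, a few contracts cannot account for much of the elapsed time.

\begin{lemma}
\label{lemma:fraction}
Let $b>1$ and $K\ge0$ be such that $G_i\le b\,G_{i-1}$ for all $i>K$. Then, for every $k\ge K$, any $j$ contracts among $K+1,\ldots,k$ have total length at most $(1-b^{-j})\,G_k$.
\end{lemma}
\begin{proof}
We use induction on $j$, the case $j=0$ being trivial. Let $i$ be the last of the $j$ contracts. The others are among $K+1,\ldots,i-1$, so the total length is at most
\[
(1-b^{-(j-1)})\,G_{i-1}+(G_i-G_{i-1})\ =\ G_i-b^{-(j-1)}G_{i-1}\ \le\ (1-b^{-j})\,G_i\ \le\ (1-b^{-j})\,G_k. \qedhere
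\]
\end{proof}

If instead the finish times grow quickly, the wait for the next completed contract is long. The theorem balances these two effects.

\begin{theorem}
\label{thm:lower}
Every schedule $X$ for $n$ problems on a single processor satisfies
\[
\defi(X)\ge\varphi(n)=\frac{(n+1)^{(n+1)/n}}{n}.
\]
\end{theorem}
\begin{proof}
We may assume that $D=\defi(X)$ is finite. On one processor $\OPT(S_X^t)$ is the sum of $S_X^t$, so by Lemma~\ref{lemma:makespan} this sum is at least $t/D$. In particular, there are infinitely many contracts and $G_k\to\infty$. For large $k$, let $A_k\le G_k$ be the value of the sum for $t\in[G_k,G_{k+1})$. Letting $t$ tend to $G_{k+1}$ gives
\begin{equation}
\label{eq:next}
G_{k+1}\le D\,A_k.
\end{equation}
Hence $r=\limsup_k G_{k+1}/G_k$ lies in $[1,D]$.

Fix $b>r$, and choose $K$ so that $G_i\le b\,G_{i-1}$ for all $i>K$. Of the $n$ contracts counted in $A_k$, those of index at most $K$ have total length at most $G_K$, and Lemma~\ref{lemma:fraction} applies to the rest. Thus, for large $k$,
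\[
\frac{G_{k+1}}{G_k}\ \le\ D\,\frac{A_k}{G_k}\ \le\ D\left(\frac{G_K}{G_k}+1-b^{-n}\right).
\]
Taking the upper limit and using Lemma~\ref{lemma:phi}, we obtain $r\le D(1-b^{-n})\le D\,b/\varphi(n)$. Letting $b$ decrease to $r$ gives $D\ge\varphi(n)$.
\end{proof}

Statement (B) is a special case of Theorem~\ref{thm:lower}. The other lower bounds on the deficiency in~\cite{AL} follow as well, because $\varphi(n)>(n+1)/n$, $\varphi(1)=4$ and $\varphi(2)>2.115$. Together with Corollary~\ref{cor:beta}, the theorem determines the optimum.

\begin{corollary}
For every $n$, the exponential schedule with base $(n+1)^{1/n}$ has the least deficiency among all schedules on a single processor, namely $\varphi(n)$.
\end{corollary}

We close the section with the link to difference inequalities. For a round-robin schedule without idle time, in which the contracts of each problem increase in length, we have $A_k=G_k-G_{k-n}$. With $u_k=G_k/D^k$, inequality~\eqref{eq:next} becomes
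\[
u_{k+1}-u_k+D^{-n}u_{k-n}\le0.
\]
It is classical that this has no eventually positive solution when $D^{-n}>n^n/(n+1)^{n+1}$~\cite{EZ,LPS}, that is, when $D<\varphi(n)$. For such schedules our limiting argument is thus essentially the one known from that theory. For a general schedule, $A_k$ need not be a difference of two finish times. Lemma~\ref{lemma:fraction} shows that it nevertheless obeys the same estimate, up to an additive constant.

\section{Conclusion}
\label{sec:conclusions}

We gave elementary proofs of the upper and lower bounds on the deficiency obtained in~\cite{AL}. For the lower bound, passing from contract lengths to finish times removes both the appeal to search theory and the restriction to round-robin schedules. This settles the single-processor case for every number of problems.

Our lower bound is confined to one processor, and we have not determined the optimal deficiency for $n>m\ge2$. In that range contracts overlap in time, so the length of a contract is no longer bounded by the gap between consecutive finish times, and the makespan is no longer a plain sum. It would be interesting to find an analogue of Lemma~\ref{lemma:fraction} that bounds the makespan of any $n$ completed contracts, and to learn whether exponential schedules remain optimal there.

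\end{document}
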